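\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pmax}{P_{\max}}
\newcommand{\E}{\mathrm{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{A Short Runtime Analysis of 3-Objective Pareto Optimization\\
under Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neumann and Witt studied chance constrained problems with independent Normally
distributed weights by treating expected weight, variance and cardinality as
three objectives. Their main theorem states that SEMO and GSEMO solve these
problems, for all constraint bounds and confidence levels at once, in expected
time $O(\pmax n^2)$, and in time $2e\pmax n^2$ with probability
$1-e^{-\Omega(n)}$. Here $\pmax$ is the maximum population size. We give a
short, self-contained proof. It follows the population up to the all-ones string
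and then down by deleting heaviest items. Progress along this route is never
lost, so a single drift inequality covers the whole run and gives both bounds.
\end{abstract}

\section{Introduction}

Chance constraints model decisions under uncertainty by requiring a random
inequality to hold with probability at least $\alpha$. Evolutionary
multi-objective algorithms suit such problems because one population can serve
all values of $\alpha$. Neumann and Witt proved this for independent Normally
distributed weights, with expected weight and variance as the
objectives~\cite{NW22}. In~\cite{NW23}, they added the number of selected items
as a third objective. Their main result \cite[Theorem~3]{NW23} is that $1$-bit
flips then produce optimal solutions for all cardinalities and confidence levels
in time $O(\pmax n^2)$.

The proof in \cite{NW23} first waits for the string $0^n$. It then lists the
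weighted sums of expectation and variance at which two items change order,
passes to the midpoints between them, and inserts items greedily for each
midpoint. Chernoff bounds and a restart argument control the time. The resulting
solutions are identified with the extreme points from a preceding analysis of
$2$-bit flips, whose optimality rests on \cite{NW22} and on Ishii et
al.~\cite{ISNN81}. The later analysis of sliding window selection \cite{NW24}
(see also \cite{NW26}) uses the same midpoints and greedy insertions.

Reaching $0^n$ needs some care. It is justified in \cite{NW23} by the fitness
levels of OneMax, but the least number of one-bits in the population can grow.
For three items whose expectations and variances are $(1,1)$, $(1,1)$ and
$(3,3)$, GSEMO can move from the population $\{001\}$ to $\{110\}$. In
\cite[Lemma~1]{NW24}, the corresponding stage has a drift analysis of its own,
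with a bound that depends on the weights.

Our proof runs in the opposite direction. The \emph{largest} number of one-bits
in the population never drops, whatever the weights are. We therefore insert
arbitrary items until $1^n$ is reached, and then delete a heaviest item in each
step. Both parts form one chain of sets that are closed under dominance, and one
potential counts the sets still missing. This removes the separate stage for
$0^n$, the Chernoff bounds and the restarts. Since we track sets of minimizers
rather than individual objective vectors, we also need no extreme points,
midpoints or treatment of ties, and we never have to verify Pareto optimality.
The tail bound is obtained from the random initial solution on, whereas the
phase analyzed in \cite{NW23} begins once $0^n$ is present.

The individual tools are known, and we prove what we need of them. The reduction
to weighted sums and the count of their item orders go back to \cite{ISNN81} and
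are used in \cite{NW22,NW23}; see \cite{DNNS23} for such counts with more
objectives. We obtain the reduction from the usual tangent bound for a concave
function. The idea of imitating a greedy algorithm by $1$-bit flips for all
weighted sums in parallel is from \cite{NW23}, where it is also noted that $1^n$
is found quickly. Greedy deletion appears in Kruskal's paper \cite{Kru56}. Our
last calculation is the standard one for exponential potentials \cite{Haj82} and
multiplicative drift \cite{DJW12,DG13}.

Section~\ref{sec:prelim} states the two problems, and Section~\ref{sec:3D}
describes the objectives and algorithms. The proof is given in
Section~\ref{sec:analysis}, followed by concluding remarks.

\section{Preliminaries}
\label{sec:prelim}

There are $n$ items with independent weights $w_i\sim N(\mu_i,\sigma_i^2)$. We
only assume $\mu_i>0$ and $\sigma_i>0$, which includes the setting
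$\mu_i,\sigma_i\ge1$ of \cite{NW23}. A search point $x\in\{0,1\}^n$ selects
$|x|_1$ items. Its weight $w(x)=\sum_i w_ix_i$ has expectation
$\mu(x)=\sum_i\mu_ix_i$ and variance $v(x)=\sum_i\sigma_i^2x_i$. For
$\alpha\in[1/2,1)$, $k\in\{0,\dots,n\}$ and $B\ge0$, the two problems are
\begin{align}
&\min W &&\text{subject to}\quad \Pr(w(x)\le W)\ge\alpha
  \ \text{ and }\ |x|_1\ge k, \label{eq:min}\\
&\max |x|_1 &&\text{subject to}\quad \Pr(w(x)\le B)\ge\alpha. \label{eq:max}
\end{align}
(For $B<0$, the second problem has no feasible solution.)

Let $K_\alpha\ge0$ be the $\alpha$-quantile of the standard Normal distribution.
As $w(x)$ is Normally distributed, or identically zero if $x=0^n$, we have
$\Pr(w(x)\le W)\ge\alpha$ if and only if
\[
\hat w_\alpha(x):=\mu(x)+K_\alpha\sqrt{v(x)}\le W.
\]
Hence \eqref{eq:min} asks to minimize $\hat w_\alpha(x)$ subject to $|x|_1\ge k$,
and the constraint in \eqref{eq:max} reads $\hat w_\alpha(x)\le B$.

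\section{3-Objective Pareto Optimization}
\label{sec:3D}

We recall the setting of \cite{NW23}.

\subsection{3-Objective Formulation}

The objectives $\mu(x)$ and $v(x)$ are minimized, and $|x|_1$ is maximized. Thus
$y$ \emph{dominates} $x$, written $y\succeq x$, if $\mu(y)\le\mu(x)$,
$v(y)\le v(x)$ and $|y|_1\ge|x|_1$. The dominance is \emph{strong} if at least
one of these inequalities is strict.

\subsection{Algorithms}

Both algorithms begin with a population consisting of one uniformly random
search point. In each iteration, a uniformly chosen member of the population is
mutated into an offspring $y$. SEMO3D flips one uniformly chosen bit, while GSEMO
flips every bit independently with probability $1/n$. If a member of the
population strongly dominates $y$, then $y$ is discarded. Otherwise, the members
dominated by $y$ are removed and $y$ is added.

Time is counted in fitness evaluations, and $P_t$, $t\ge1$, is the population
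after $t$ evaluations. We use two immediate properties of an iteration.
\begin{itemize}
\item[(A)] The offspring and all members of $P_t$ are dominated by members of
$P_{t+1}$.
\item[(B)] A given member of $P_t$ is chosen, and a given bit is the only one
flipped, with probability at least
$\frac1{|P_t|}\cdot\frac1n(1-\frac1n)^{n-1}\ge\frac1{en|P_t|}$.
\end{itemize}

Let $T$ be the first time at which the population contains an optimal solution
of \eqref{eq:min} for all $k$ and $\alpha$, and of \eqref{eq:max} for all $B$ and
$\alpha$. As in the calculations of \cite{NW23}, $\pmax$ is a number that bounds
$|P_t|$ for all $t<T$. Theorem~\ref{thm:observed} shows that the random maximum
observed in the run may be used instead.

\section{Analysis Based on Deleting Heaviest Items}
\label{sec:analysis}

For $\lambda\ge0$, we give item $i$ the positive weight
$\mu_i+\lambda\sigma_i^2$, so that $x$ weighs
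$f_\lambda(x)=\mu(x)+\lambda v(x)$. Let $A_k=\{x\in\{0,1\}^n : |x|_1\ge k\}$, and
let $X_{k,\lambda}$ be the set of all minimizers of $f_\lambda$ on $A_k$. In other
words, $x\in X_{k,\lambda}$ if and only if $x$ selects exactly $k$ items and none
of them is heavier than an unselected item. In particular,
$X_{n,\lambda}=A_n=\{1^n\}$.

\begin{definition}[Chain]
The chain of $\lambda\ge0$ is the sequence of $2n+1$ sets
\[
A_0,\ A_1,\ \dots,\ A_n=X_{n,\lambda},\ X_{n-1,\lambda},\ \dots,\ X_{0,\lambda}.
\]
A population meets a set if it contains one of its elements, and misses it
otherwise.
\end{definition}

There are at most $n^2$ different chains. Indeed, the chain of $\lambda$ is
determined by the pairwise comparisons of the item weights. The $n$ lines
$\lambda\mapsto\mu_i+\lambda\sigma_i^2$ have at most $\binom n2$ crossings, where
identical lines do not count as crossing. These crossings divide $[0,\infty)$
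into at most $2\binom n2+1\le n^2$ points and intervals, on each of which all
comparisons are constant.

We can now prove the main theorem of \cite{NW23}.

\begin{theorem}
\label{thm:main}
For SEMO3D and GSEMO, we have $\E[T]=O(\pmax n^2)$, and $T\le2e\pmax n^2$ holds
with probability $1-e^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
We first show that a population meeting all sets of all chains contains the
required solutions. For $k=0$, the only element $0^n$ of $X_{0,\lambda}$ solves
\eqref{eq:min}. For $k\ge1$, let $z$ solve \eqref{eq:min} and put
$\lambda=K_\alpha/(2\sqrt{v(z)})$. The square root lies below its tangent at
$v(z)$, so every $x\in X_{k,\lambda}$ satisfies
\[
\hat w_\alpha(x)-\hat w_\alpha(z)
\le \mu(x)-\mu(z)+K_\alpha\frac{v(x)-v(z)}{2\sqrt{v(z)}}
= f_\lambda(x)-f_\lambda(z)\le0
\]
and solves \eqref{eq:min} as well. If \eqref{eq:max} has optimal value $k$, then a
solution $x$ of \eqref{eq:min} for this $k$ and the same $\alpha$ has
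$\hat w_\alpha(x)\le B$ and $|x|_1\ge k$. It therefore solves \eqref{eq:max}.

For a chain $C$, let $d_t(C)$ be the number of its sets missed by $P_t$. If
$y\succeq x$, then $|y|_1\ge|x|_1$ and $f_\lambda(y)\le f_\lambda(x)$, so every set
of $C$ containing $x$ also contains $y$. By (A), a set is thus met forever once
one of its elements has been generated, and $d_t(C)$ never increases.

Suppose that $d_t(C)>0$, and consider the first set of $C$ missed by $P_t$. It is
not $A_0=\{0,1\}^n$, so some $x\in P_t$ lies in the preceding set. A single flip
takes $x$ into the missed set: insert any item to get from
$A_k\setminus A_{k+1}$ to $A_{k+1}$, or delete a heaviest selected item to get
from $X_{k,\lambda}$ to $X_{k-1,\lambda}$. By (B), $d_t(C)$ decreases with
probability at least $1/(en|P_t|)$.

We combine all chains in the potential
\[
\Phi_t=\sum_{C\colon d_t(C)>0}(4/3)^{d_t(C)}\quad\text{for }t<T,
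\qquad \Phi_t=0\quad\text{for }t\ge T.
\]
By the first paragraph, $\Phi_t\ge1$ for $t<T$. No summand ever grows, and a
summand loses at least a quarter of its value when $d_t(C)$ decreases. Linearity
of expectation gives
\begin{equation}
\label{eq:drift}
\E[\Phi_{t+1}\mid P_1,\dots,P_t]\le\Bigl(1-\frac1{4en|P_t|}\Bigr)\Phi_t .
\end{equation}
The uniformly random initial point $x$ lies in $A_0,\dots,A_{|x|_1}$, so
\[
\E[\Phi_1]\le n^2\,\E\bigl[(4/3)^{2n-|x|_1}\bigr]
= n^2(16/9)^n(7/8)^n=n^2(14/9)^n .
\]
Since $|P_t|\le\pmax$ whenever $\Phi_t>0$, iterating \eqref{eq:drift} yields
$\Pr(T>t)\le\E[\Phi_t]\le n^2(14/9)^n e^{-(t-1)/(4en\pmax)}$. For real $s\ge1$, we
take $t=\lfloor s\pmax\rfloor$ and use $t-1\ge s\pmax-2$ to obtain
\begin{equation}
\label{eq:tail}
\Pr(T>s\pmax)\le D\,e^{-s/(4en)},\qquad\text{where } D=2n^2(14/9)^n .
\end{equation}
For $s=2en^2$, the right-hand side is
$2n^2\bigl(14/(9\sqrt e)\bigr)^n\le2n^2\cdot0.95^n=e^{-\Omega(n)}$. Integrating
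\eqref{eq:tail} over $s\ge4en\ln D$ gives
$\E[T/\pmax]\le4en(\ln D+1)=O(n^2)$.
\end{proof}

The largest population size that actually occurs is a random variable. For
completeness, we show that \eqref{eq:drift} also covers this reading of $\pmax$.
We use Ville's maximal inequality \cite{Vil39}: a nonnegative supermartingale
$(Z_t)_{t\ge1}$ satisfies $\Pr(\sup_t Z_t\ge a)\le\E[Z_1]/a$ for every $a>0$.

\begin{theorem}
\label{thm:observed}
Let $M=\max_{t<T}|P_t|$. For SEMO3D and GSEMO, we have $\E[T/M]=O(n^2)$, and
$T\le2eMn^2$ holds with probability $1-e^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
We have $T\ge2$ because both $0^n$ and $1^n$ are required, and $T$ is almost
surely finite by Theorem~\ref{thm:main} with $\pmax=2^n$. By \eqref{eq:drift},
$Z_t=\Phi_t\exp\bigl(\sum_{j<t}1/(4en|P_j|)\bigr)$ is a nonnegative
supermartingale. If $T>sM$, then
$Z_{T-1}\ge e^{(T-2)/(4enM)}\ge e^{s/(4en)}/2$. Ville's inequality therefore gives
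\eqref{eq:tail} with $M$ in place of $\pmax$, and both claims follow as before.
\end{proof}

\section{Conclusions}

We have reproved the main runtime bound for the $3$-objective formulation,
including the constant $2e$, for random initialization and arbitrary positive
expectations and variances. The weaker bounds that \cite[Theorems~1 and~2]{NW23}
derive from $2$-bit flips follow from it. The simplification comes from the route
through $1^n$. Along this route, the initial search and the greedy construction
consist of the same kind of step, namely a single flip into a set that the
population can never lose.

\end{document}
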